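# When One String per Trace Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a string can be chosen from each trace, once and for all, so that every regular trace language is generated by a finite automaton accepting its chosen strings. This is possible exactly when the concurrence relation is transitive. It is then enough to spread commuting letters evenly: an automaton with $n$ states becomes a nondeterministic one with $|\Sigma|(dn)^{O(d)}$ states, where $d$ is the size of the largest clique. No choice gives an exponent sublinear in $d$, and we characterize all the choices that work. For each nontransitive relation, the languages with $n$ states need $2^{\Theta(n^2)}$ strings per trace. For a fixed transitive relation we also show how Angluin's algorithm can identify every regular trace language.

## 1 Introduction

The algorithm of [An87], here called DFAL, identifies a deterministic finite automaton (DFA) from membership and equivalence queries. Regular trace languages lie outside its direct reach, because the set of all strings belonging to their traces need not be regular.

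To get around this, Ferretti and Mauri [FM94] (see also [FM94b]) extract one *ordered string* from each trace, by a rule that does not depend on the target $T$. Their Theorem 4 states that some regular string language generates $T$ and contains the ordered strings of its traces. It assumes a transitive concurrence relation, and an *isolating* target, whose regular expression never mixes the letters of different traces. We ask whether some other rule has this property for all regular trace languages at once.

The closest results we know are that regular trace languages are closed under the Boolean operations exactly when the relation is transitive [BMS86, AW86, Sa87]. They give a rule for any finite family of languages, but the rule depends on the family. The failure of closure under intersection also excludes a single rule in the nontransitive case. On a fixed commutative alphabet of $d$ letters, [LPS14] obtains polynomial automata for intersections, and [KT10, To10] decompose the language of an $n$-state automaton into $n^{O(d^2)}$ linear sets.

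We show that for a transitive relation one explicit rule serves all regular trace languages, at a cost whose exponent is linear in $d$. We then find all such rules. For the other relations we determine how many strings per trace are needed, up to a constant in the exponent. Finally we return to identification.

## 2 Definitions and Notations

A *concurrence relation* $\theta$ on a finite alphabet $\Sigma$ is symmetric and irreflexive. Two letters *commute* if they are related by $\theta$, and are *dependent* otherwise. The *trace* $[w]$ is the set of strings obtained from $w$ by exchanging adjacent commuting letters, and $[L]=\{[w]\mid w\in L\}$.

Automata are nondeterministic unless called DFA's, and may have several initial states. Our constructions use empty moves, which can be removed without adding states. A trace language $T$ is *regular, with $n$ states,* if $T=[L(A)]$ for an automaton $A$ with at most $n$ states.

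A *choice* is a map $\nu$ giving a string $\nu(t)\in t$ for each trace $t$. An automaton $B$ *fits* $T$ under $\nu$ if
$$[L(B)]\subseteq T\qquad\text{and}\qquad \nu(T)\subseteq L(B).$$
Equivalently, $[L(B)]=T$, and $B$ accepts $\nu(t)$ exactly when $t\in T$. This is the property considered in [FM94]. The choice is *universal* if every regular trace language is fitted by some automaton. The definition immediately gives

**Lemma 1.** *If $B_0$ and $B_1$ fit $T_0$ and $T_1$ under the same choice, their product fits $T_0\cap T_1$ and their disjoint union fits $T_0\cup T_1$.*

We call $\theta$ *transitive* if its union with the identity is an equivalence relation. Its classes are then the *cliques*, and $d$ is the size of the largest. A *block* of a string is a maximal nonempty factor over one clique. The *vector* of a string over a clique $c$, or of a path labelled by it, is the element of $\mathbb N^c$ counting its letters. Exchanges act inside blocks and permute them freely. A trace is therefore the same as the sequence of the vectors of its blocks, called its *monomials* [FM94, Theorem 1].

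A *form* is a linear map $\lambda$ on $\mathbb R^c$ with integer coefficients. We apply it to a string through its vector. The sets of vectors of regular languages over $c$ are the *semilinear* sets. These are exactly the Boolean combinations of inequalities $\lambda(v)\ge e$ and congruences $\lambda(v)\equiv e \pmod r$ [Pa66, GS66].

## 3 Main Results

In Sections 3.1 and 3.2 the relation is transitive, so we can work on one block at a time. Say that an automaton over a clique $c$ *fits* a set $S\subseteq\mathbb N^c$ under $\nu$ if it accepts only strings with vector in $S$, and accepts every block of a chosen string whose vector is in $S$. Lemma 1 holds for this notion too.

Given an automaton $A$, let $S_{c,p,q}$ be the set of vectors of the paths from $p$ to $q$ labelled in $c^\star$.

**Lemma 2.** *If $A$ has $n$ states and each $S_{c,p,q}$ is fitted with at most $s$ states, then $[L(A)]$ is fitted with at most $n+|\Sigma|n^2s$ states.*

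*Proof.* Keep the states of $A$, with the same initial and final ones, and delete its transitions. For every $c,p,q$, insert the automaton for $S_{c,p,q}$ between $p$ and $q$ by empty moves.

A string read in an inserted automaton is equivalent to the label of a path of $A$ from $p$ to $q$. Hence no new trace is generated.

Conversely, let $t=[w]$ with $w\in L(A)$, and cut an accepting path at the ends of the blocks of $w$. The blocks of $\nu(t)$ have the same vectors as those of $w$, so they can be read between the same states. □

### 3.1 Balancing a String

Given a monomial $v$, place the $j$-th occurrence of each letter $a$ at time $j/v_a$, for $1\le j\le v_a$. List the occurrences by increasing time, breaking ties alphabetically. This is the *balanced string* of $v$. The balanced string $\beta(t)$ of a trace is the concatenation of those of its monomials. E.g., $a^2b^3$ gives $babab$, and $a^3b^6$ gives $babbabbab$.

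These strings are classical codings of line segments. On two letters they are conjugates of powers of Christoffel words [BLRS08].

**Lemma 3.** *Let $w$ be the balanced string of $v$, and $u_j$ the vector of its prefix of length $j$. There are times $0=\tau_0\le\dots\le\tau_{|w|}=1$ such that every coordinate of $u_j-\tau_jv$ lies in $[-1,0]$.*

*Proof.* For $j\ge1$ let $\tau_j$ be the time of the $j$-th letter. The prefix contains all the occurrences placed before $\tau_j$, and none placed after it. □

To keep the automata small, we describe a vector by a short path and few cycles. The first step below is as in [To10, Lemma 4.2]. The second adapts the pigeonhole argument of [ES06].

**Lemma 4.** *Let $A$ have $n$ states and at most $d$ letters. The vector of any accepted string can be written*
$$v=b+x_1p_1+\dots+x_kp_k,\qquad k<2d,\quad x_i\in\mathbb N,$$
*where $b$ is the vector of an accepting path $\rho$ of length less than $9d^3n^3$, and each $p_i$ is the vector of a cycle of length at most $n$ through a state of $\rho$.*

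*Proof.* Cut an accepting path at the first visit to each state, obtaining at most $n$ pieces. From each piece delete cycles of length at most $n$ until it has fewer than $n$ transitions. The resulting path $\rho_0$ has length less than $n^2$ and visits the same states. Call its vector $b_0$.

Let $P$ be the set of vectors of the nonempty cycles of length at most $n$ through these states. The equation $v=b_0+\sum_{p\in P}x_pp$ has a solution $x\in\mathbb N^P$. Take the lexicographically least.

If $k$ of its coordinates are at least $W$, then
$$(W+1)^k\le(kWn+1)^d.\tag{1}$$
Otherwise two different tuples $y,y'\in\{0,\dots,W\}^k$, indexed by these coordinates, would have $\sum y_pp=\sum y'_pp$. Both $x+(y-y')$ and $x-(y-y')$ would be solutions, and one of them would precede $x$.

Inequality (1) fails for $W=1$ and $k=4d^2n$, since $16^{dn}>4(dn)^2+1$. It also fails for $W=2dn$ and $k=2d$, since $(W+1)^2>W^2+1$. So fewer than $4d^2n$ coordinates are nonzero, and fewer than $2d$ reach $2dn$.

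For every $p$ with $x_p<2dn$, insert $x_p$ copies of its cycle into $\rho_0$. This adds fewer than $8d^3n^3$ transitions and gives $\rho$. □

**Theorem 5.** *If $\theta$ is transitive, the balanced choice is universal. Every regular trace language with $n$ states is fitted by an automaton with at most $n+|\Sigma|n^2(3dn)^{5d}$ states.*

*Proof.* By Lemma 2 it suffices to fit, with $(3dn)^{5d}$ states, the set of vectors of an $n$-state automaton $A$ over one clique.

The new automaton has states $(Q,z)$, where $Q$ is a set of fewer than $2d$ states of $A$, and $z$ is an integer vector with coordinates in $[-9d^3n^3,\,2dn]$.

- The state $(Q,-b)$ is initial if $b$ is the vector of an accepting path of length less than $9d^3n^3$ visiting all of $Q$.
- Reading a letter adds one to the corresponding coordinate of $z$.
- An empty move subtracts from $z$ the vector of a cycle of length at most $n$ through a state of $Q$.
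- The states with $z=0$ are final.

There are at most $(2n)^{2d}(12d^3n^3)^d\le(3dn)^{5d}$ states.

The vector of an accepted string is $b$ plus the subtracted vectors. Inserting the corresponding cycles into the path for $b$ gives an accepting path of $A$ with this vector.

Conversely, let $v=b+\sum x_ip_i$ be a monomial written as in Lemma 4, and let $Q$ consist of one state of $\rho$ on each of the cycles. Start from $(Q,-b)$ and read the balanced string of $v$. After its $j$-th letter, make empty moves until each $p_i$ has been subtracted $\lfloor\tau_jx_i\rfloor$ times in all. The stored vector is then
$$z_j=(u_j-\tau_jv)-(1-\tau_j)b+\sum_i\bigl(\tau_jx_i-\lfloor\tau_jx_i\rfloor\bigr)p_i .$$
By Lemma 3 its coordinates lie in $[-9d^3n^3,\,(2d-1)n]$. The next letter raises one coordinate by one, and the following empty moves descend to $z_{j+1}$. Thus the vector never leaves the allowed range. At the end $\tau_j=1$ and $u_j=v$, so $z_j=0$. □

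The exponent cannot be made sublinear in $d$ by choosing other strings.

**Theorem 6.** *Let $\theta$ be transitive, $d\ge2$ and $n\ge2d$. Under any choice, some regular trace language with $n$ states cannot be fitted with fewer than $\lfloor n/d\rfloor^{(d-1)/2}$ states.*

*Proof.* Take a clique $\{a_1,\dots,a_d\}$ and $k=\lfloor n/d\rfloor$. Let $T_0$ consist of the nonzero monomials on this clique with $v_{i+1}=kv_i$ for every even $i<d$. Define $T_1$ in the same way with odd $i$.

Each language has the form $[X^+]$, where $X$ consists of the relevant strings $a_ia_{i+1}^k$ and the letters of the clique not occurring in them. So each needs at most $2+kd/2\le n$ states.

Their intersection is nonempty, and all its traces have length at least $k^{d-1}$. Any automaton generating it therefore has more than $k^{d-1}$ states. By Lemma 1 this applies to the product of any two automata fitting $T_0$ and $T_1$. □

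In particular, over a transitive relation the intersection of two languages with $n$ states has $|\Sigma|^2(dn)^{O(d)}$ states, and an exponent linear in $d$ is necessary.

### 3.2 Finding All Universal Choices

A choice is universal precisely when no block goes far backwards in any rational direction.

**Theorem 7.** *Let $\theta$ be transitive. A choice is universal if and only if for every clique $c$ and every form $\lambda$ on it there is an integer $D\ge0$ with this property: whenever a block $w\in c^+$ of a chosen string has $\lambda(w)\ge0$, all its factors $z$ have $\lambda(z)\ge-D$.*

*Proof.* Suppose the choice is universal. For $i=0,1$, let $T_i$ contain the traces in which the number of monomials on $c$ with $\lambda\ge0$ has parity $i$. The nonzero vectors with $\lambda\ge0$, and those with $\lambda<0$, are the vectors of two regular languages. An automaton can check that each block on $c$ is in one of these languages while keeping the parity. So $T_i$ is regular. Let $B_0,B_1$ fit $T_0,T_1$ with at most $s$ states each.

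Take a block $w\in c^+$ of $\nu(t)$ with $\lambda(w)\ge0$, where $t\in T_i$, and an accepting path of $B_i$ on $\nu(t)$. No cycle labelled in $c^\star$ with negative $\lambda$ passes through a state visited while reading $w$. Indeed, inserting enough copies would make this block negative and leave the others unchanged, giving an accepted string with trace outside $T_i$.

Deleting cycles from the path of a factor $z$ therefore does not increase $\lambda$, and eventually leaves fewer than $s$ letters. Hence $D=s\max_a|\lambda(a)|$ works.

For the converse, by Lemma 2 we have to fit every semilinear set. Such a set is obtained from congruences and inequalities by unions and intersections. The strings satisfying a congruence form a regular language. By Lemma 1 it remains to fit an inequality $\lambda(v)\ge e$.

Let $D$ serve both $\lambda$ and $-\lambda$, and let $w$ be a block of a chosen string with $\lambda(w)\ge e$. Every factor of $w$ has $\lambda\ge-2D-|e|$. This is immediate if $\lambda(w)\ge0$. Otherwise it follows because the parts before and after the factor each have $\lambda\le D$.

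Put $E=2D+2|e|$. Use a counter $y$, initially zero, which on a letter $a$ becomes $\min(y+\lambda(a),E)$. Reject if it falls below $-E$, and accept if its last value is at least $e$. The counter never exceeds the value of $\lambda$ on the prefix read, so only strings with $\lambda\ge e$ are accepted. It always equals either that value, or $E+\lambda(z)$ for a suffix $z$ of the prefix. Hence $w$ is accepted. □

If $a$ and $b$ commute, with $a$ first in the alphabet, then $a^mb^{m+1}$ is an ordered string of [FM94] and a lexicographic normal form. The form $v_b-v_a$ shows that neither choice is universal.

### 3.3 Dropping Transitivity

A *$k$-fold choice* selects at most $k$ strings from each trace. An automaton $B$ fits $T$ under it if $[L(B)]\subseteq T$ and $B$ accepts some selected string of every $t\in T$. Let $\kappa(n)$ be the least $k$ for which one $k$-fold choice allows all regular trace languages with $n$ states to be fitted, by automata of any size.

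**Theorem 8.** *Fix $\Sigma$ and $\theta$. If $\theta$ is transitive, then $\kappa(n)=1$. Otherwise $\kappa(n)=2^{\Theta(n^2)}$, and there is no universal choice.*

*Proof.* The first statement follows from Theorem 5. For any $\theta$ there are at most $2^{|\Sigma|n^2+2n}$ automata on $n$ states. For each of them select an accepted string from every trace that has one. This proves the upper bound.

If $\theta$ is not transitive, some letter $c$ commutes with two distinct dependent letters $a,b$. Let $m$ be even and $h=m^2/2$, and consider the prefix code
$$X=\{a^iba^jb\mid 1\le i,j\le m\}=\{x_1,\dots,x_{2h}\}.$$
For each $R\subseteq X$ of size $h$ put $T_R=[(X\cup Rc)^\star]$. A trace over $a,b,c$ is in $T_R$ exactly when erasing $c$ leaves a product of codewords, and the number of $c$'s is at most the number of those codewords that belong to $R$.

This language has $3m+4$ states. From a central state, count $i$ using $m$ states. On the first $b$, guess $j$ and enter one of two chains of $m+1$ states that count it down. The first chain returns to the centre on $b$. The second may be entered only if $a^iba^jb\in R$, and returns on $bc$ through one more state.

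Suppose each $T_R$ is fitted by $B_R$. By taking a product, we may assume that $B_R$ remembers the unfinished codeword. Let $s$ bound the numbers of states of all these automata. In $B_R$ give weight $1$ to a transition completing a codeword of $R$, weight $-1$ to one reading $c$, and weight $0$ to the rest.

All accepting paths have nonnegative weight. So do all cycles meeting an accepting path, since they can be repeated. Deleting cycles shows that every part of an accepting path has weight at least $-s$.

Take $N>2hs$ and
$$t=[x_1^N\cdots x_{2h}^N\,c^{hN}],$$
which belongs to every $T_R$. Cut a string $w\in t$ as $w_1\cdots w_{2h}$, where erasing $c$ from $w_i$ leaves $x_i^N$. If $B_R$ accepts $w$, then $w_i$ contains at most $N+s$ letters $c$ when $x_i\in R$, and at most $s$ otherwise. If $B_{R'}$ also accepted $w$, with $R'\ne R$, we would get
$$hN\le|R\cap R'|\,N+2hs<hN.$$
So each $R$ needs its own string of $t$, and $\kappa(3m+4)\ge\binom{2h}{h}\ge2^{m^2}/(m^2+1)$. □

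This obstruction depends on the requirement $[L(B)]\subseteq T$. If the automaton may err on strings that were not chosen, the order of commuting letters can carry the answers. A related encoding, of nondeterministic guesses, appears in [LPS13].

**Theorem 9.** *For every fixed $\Sigma$ and $\theta$ there is a choice $\nu$, computable in polynomial time, such that for each regular trace language $T$ some DFA accepts $\nu(t)$ exactly when $t\in T$.*

*Proof.* We use two standard facts [DR95]. Two strings are equivalent if and only if their projections agree on every pair of dependent letters, equal letters included. Also, each trace has a unique Foata factorization into *steps*. A step is a nonempty set of pairwise commuting letters, and each letter of a step after the first is dependent on some letter of the preceding step.

Call a step *wide* if it has at least two letters. Let $A_j$ be the automaton described by the binary expansion of $j$, or an automaton accepting nothing if $j$ describes none. Form $\nu(t)$ by listing the steps in order. Write the $j$-th wide step alphabetically if $t\in[L(A_j)]$, and in reverse otherwise. There are at most $|t|$ tests. Each takes polynomial time by dynamic programming on the prefixes of $t$ [BMS89].

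Let $T=[L(A_j)]$. A DFA can recover the steps from $\nu(t)$, because a new step begins exactly at a letter dependent on a letter of the current one. It can therefore read the answer from the $j$-th wide step, if there is one.

If there is none, pick a letter in the last step and, going backwards, a dependent letter in each preceding step. These occurrences keep their order in all strings of $t$, and at most $r=j|\Sigma|$ occurrences are left out.

For this case use an automaton that reads $w$ while guessing a string $w'\in L(A_j)$. For each dependent pair it compares the two projections, storing the part by which one is ahead, up to $r+1$ letters. It accepts only if $[w]=[w']$. Conversely, for two strings of our trace it can process each picked occurrence in $w'$ immediately after reading it in $w$, and then the bound $r+1$ is respected. So it accepts $\nu(t)$ exactly when $t\in T$.

The required DFA runs both procedures, and uses the second when the $j$-th wide step is missing. □

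### 3.4 Identifying Regular Trace Languages

From now on $\Sigma$ and a transitive $\theta$ are fixed. A teacher for $T$ gives the same membership answer on all strings of a trace, while a fitting automaton need not. To run DFAL we need a fitting language whose membership queries can be answered through this teacher.

Call $\lambda(v)\ge e$ a *$K$-inequality* if $e$ and the coefficients of $\lambda$ are integers in $[-K,K]$. The next construction cuts the space of vectors along hyperplanes with small coefficients, as in [KT10].

**Lemma 10.** *For each clique and each $K\ge1$ one can build, in time polynomial in $K$, a DFA accepting all balanced strings on the clique, such that the state reached on an accepted string determines which $K$-inequalities its vector satisfies.*

*Proof.* Let $\Lambda$ be the set of forms with coefficients in $[-K,K]$. Put $E=(d+1)K+1$ and $G=d!K^d$. Call $u\in\mathbb N^c$ *large* if some coordinate is at least $dG(E+1)$. We claim that for large $u$ there is a nonzero $g\in\mathbb N^c$, with $g\le u$, such that
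$$\lambda(g)>0\ \Longrightarrow\ \lambda(u-g)\ge E\qquad(\lambda\in\Lambda).\tag{2}$$

Consider the cone on which all the forms of $\Lambda$ that are nonnegative at $u$ remain nonnegative. It lies in the nonnegative orthant. By Cramer's rule its extreme rays have integer generators with coordinates at most $G$. By Carathéodory's theorem $u$ is a nonnegative combination of at most $d$ generators, so one of them, $g$, has coefficient at least $E+1$.

If $\lambda(g)>0$, then $\lambda(u)>0$, since otherwise $-\lambda$ would be nonnegative on the cone. Hence $\lambda$ is nonnegative on all generators, and (2) follows.

The DFA stores a vector $u$ and a set $P\subseteq\Lambda$, initially zero and empty. It adds each input letter to $u$. Then, while $u$ is large, it subtracts the lexicographically first $g$ as in the claim, and adds to $P$ the forms positive on $g$. It rejects if $P$ contains two opposite forms. At the end it accepts if $\lambda(u)>K$ for all $\lambda\in P$.

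Until rejection, $P$ is the set of forms positive on the sum of the subtracted vectors. An arrangement of $|\Lambda|$ hyperplanes in dimension at most $d$ has $O(|\Lambda|^d)$ faces. So there are polynomially many reachable states, and their transitions can be found by exhaustive search.

Let $v$ be the vector of an accepted string. For each $\lambda\in\Lambda$, the values $\lambda(v)$ and $\lambda(u)$ are both above $K$ if $\lambda\in P$, both below $-K$ if $-\lambda\in P$, and equal otherwise. Thus $u$ and $v$ satisfy the same $K$-inequalities.

Finally, read the balanced string of $v$, and take $\lambda\in\Lambda$ with $\lambda(v)\ge0$. By Lemma 3 every factor has $\lambda\ge-dK$. As long as no $g$ with $\lambda(g)<0$ has been subtracted, we have $\lambda(u)\ge-dK$. By (2) this improves to $\lambda(u)\ge E-dK>K$ once some $g$ with $\lambda(g)>0$ has been subtracted. But a first subtraction with $\lambda(g)<0$ would require $\lambda(u)<-E$, by (2) for $-\lambda$, so it never occurs.

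Consequently every $\lambda\in P$ has $\lambda(v)>0$ and $\lambda(u)>K$, and the string is accepted. □

Let $L_K(T)$ be the set of strings $w$ with $[w]\in T$ whose blocks are all accepted by these DFA's. It contains $\beta(T)$, so $[L_K(T)]=T$.

A *monomial automaton* with parameters $(N,r,K)$ is a deterministic automaton with $N$ states that reads a trace one monomial at a time. Its next state depends only on the current state, the clique, the degrees of the monomial modulo $r$, and the $K$-inequalities the monomial satisfies.

**Theorem 11.** *For transitive $\theta$ the following are equivalent: $T$ is regular; $T$ is accepted by a monomial automaton; $L_K(T)$ is a regular string language for some $K$.*

*Proof.* If $T=[L(A)]$, apply the subset construction one monomial at a time. The transitions depend on membership in the finitely many semilinear sets $S_{c,p,q}$, so suitable $r$ and $K$ exist.

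Given a monomial automaton, a DFA for $L_K(T)$ stores its state, the current clique, the degrees modulo $r$, and the state of the DFA of Lemma 10. At the end of each block it checks that the block is accepted and makes the transition. Its size is polynomial in $N,r,K$.

The last implication follows from $[L_K(T)]=T$. □

**Theorem 12.** *Over a fixed alphabet with a transitive relation, every regular trace language $T$ can be exactly identified by membership and equivalence queries, with hypotheses $[L(H)]$ given by DFA's $H$. The time is polynomial in the parameters of any monomial automaton for $T$ and in the length of the longest counterexample, positive or negative.*

*Proof.* Given $K$, run DFAL with target $L_K(T)$. Answer a membership query by checking the blocks and asking the teacher about the trace. For a hypothesis $H$, ask whether $[L(H)]=T$, and stop if so.

A positive counterexample $t$ gives $\beta(t)\in L_K(T)\setminus L(H)$. A negative one contains a string of $L(H)\setminus L_K(T)$, which the dynamic programming of [BMS89] finds in polynomial time. So DFAL always receives correct answers.

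For the $K$ of a monomial automaton, the proof of Theorem 11 and [An87] give the stated time. Since $K$ is unknown, interleave the runs, giving one step to each $K\le j$ in round $j$. The overhead is polynomial, and any hypothesis approved by the teacher is correct. □

These parameters can be exponential in the size of a nondeterministic automaton, as already happens when $\theta$ is empty. We leave open the best constant in the exponent between Theorems 5 and 6, and whether Theorem 9 can hold for a nontransitive relation with nondeterministic automata of polynomial size.

## References

[AW86] IJ.J.Aalbersberg, E.Welzl. Trace languages defined by regular string languages. *RAIRO Inform. Théor. Appl.*, 20:103–119, 1986.

[An87] D.Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[BLRS08] J.Berstel, A.Lauve, C.Reutenauer, F.Saliola. *Combinatorics on Words: Christoffel Words and Repetitions in Words.* AMS, 2008.

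[BMS86] A.Bertoni, G.Mauri, N.Sabadini. Unambiguous regular trace languages. In *Algebra, Combinatorics and Logic in Computer Science*, North-Holland, 1986.

[BMS89] A.Bertoni, G.Mauri, N.Sabadini. Membership problems for regular and context-free trace languages. *Information and Computation*, 82:135–150, 1989.

[DR95] V.Diekert, G.Rozenberg, eds. *The Book of Traces.* World Scientific, 1995.

[ES06] F.Eisenbrand, G.Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 34:564–568, 2006.

[FM94] C.Ferretti, G.Mauri. Identifying unrecognizable regular languages by queries. In *Proc. ECML*, 1994.

[FM94b] C.Ferretti, G.Mauri. Identifying regular languages over partially-commutative monoids. In *Proc. ALT*, 1994.

[GS66] S.Ginsburg, E.Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.*, 16:285–296, 1966.

[KT10] E.Kopczyński, A.W.To. Parikh images of grammars: complexity and applications. In *Proc. LICS*, 2010.

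[LPS13] G.Lavado, G.Pighizzini, S.Seki. Converting nondeterministic automata and context-free grammars into Parikh equivalent one-way and two-way deterministic automata. *Information and Computation*, 228:1–15, 2013.

[LPS14] G.Lavado, G.Pighizzini, S.Seki. Operational state complexity under Parikh equivalence. In *Proc. DCFS*, 2014.

[Pa66] R.Parikh. On context-free languages. *J. ACM*, 13:570–581, 1966.

[Sa87] J.Sakarovitch. On regular trace languages. *Theor. Comp. Sci.*, 52:59–75, 1987.

[To10] A.W.To. Parikh images of regular languages: complexity and applications. arXiv:1002.1464, 2010.
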